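# What Can Hypergraphs Predict? Confidence Intervals and Monotone Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Hu, Tang and Chan (2017) label the vertices of a hypergraph by thresholding the midpoints of their confidence intervals. Once the hypergraph is fixed, the label predicted at a vertex is a Boolean function of the given labels. We determine exactly which functions arise from hypergraphs of polynomial size. A fixed threshold gives the functions of polynomial-size monotone $(\min,\max,+)$-circuits. Requiring an inverse-polynomial gap gives those of monotone Boolean circuits, and thresholding at the mean gives those of unrestricted Boolean circuits. The main step is an order-preserving algorithm that computes all confidence intervals to accuracy $\epsilon$ at a cost polynomial in $\log(1/\epsilon)$. As consequences, we obtain exponential lower bounds on hypergraph size, and we show that directed hypergraphs can be simulated by undirected ones whose edges have at most three vertices.

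## 1. Introduction

In graph-based semi-supervised learning, a few given labels are extended to all vertices by minimizing a penalty on disagreements along edges (Zhu et al., 2003). Hyperedges are meant to carry information that pairs cannot. However, Agarwal et al. (2006) showed that several hypergraph methods are equivalent to methods on normal graphs. In response, Hein et al. (2013) penalized each hyperedge by the squared difference between its largest and smallest values.

Zhang et al. (2017) extended this penalty to directed hyperedges. Since the minimizer need not be unique, they assigned to each vertex a *confidence interval*, the range of its values over all minimizers. Their algorithm compares the midpoint of each interval with the mean of the midpoints. They also reported experiments in which direction improves accuracy.

**Prediction Rules.** The confidence intervals are uniquely determined by the input. We can therefore hold the hypergraph fixed and ask how the prediction at a vertex depends on the given labels. For an undirected normal graph, the midpoints are affine in the labels, so the prediction is a linear threshold function. *Which rules can a hypergraph of moderate size express? Does their power come from large hyperedges, from direction, or from the threshold?*

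**Example.** Let vertices $1,\dots,4$ have labels $x_1,\dots,x_4$, let $\top$ and $\bot$ have labels $+1$ and $-1$, and let $u$ be unlabeled. Take undirected edges $\{u,1,2,\top\}$ and $\{u,3,4,\top\}$ of weight 3, and $\{u,\bot\}$ of weight 1. An edge containing both labels has constant penalty. Hence the value of $u$ is $-1$, $\frac12$ or $\frac57$, according as none, one or both of the conjunctions $x_1\wedge x_2$ and $x_3\wedge x_4$ hold. Its sign is $(x_1\wedge x_2)\vee(x_3\wedge x_4)$, which is not a linear threshold function.

**Our Contributions.** We answer both questions up to polynomial changes in size. The formal statement is Theorem 2.1.

**1. Confidence Intervals without Subtraction.** In Section 3, we compute all confidence intervals to accuracy $\epsilon$ using only minima, maxima and nondecreasing affine maps. The circuit has size polynomial in $\log(1/\epsilon)$ and in the description length of the hypergraph.

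This does not follow from efficient solvers, such as that of Yoshida (2026), because a monotone polynomial-time function can need exponentially large monotone circuits (Tardos, 1988). The polynomial-size neural networks for maximum flow of Hertrich & Sering (2021) also use subtraction. Our algorithm builds on proximity scaling (Hochbaum & Shanthikumar, 1990) and on the analysis of belief propagation for flows by Gamarnik et al. (2012). The additional work is to pass messages and change scales by monotone operations alone.

**2. Boolean Circuits for Predictions with a Gap.** In Section 4, a different algorithm gives circuits of AND and OR gates, of size polynomial in $1/\epsilon$, even when the weights are exponentially large. The closest result we know is for feedforward monotone threshold networks (Mikulincer & Reichman, 2022). Those can be simulated gate by gate, whereas our values are defined by a global optimization.

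**3. Exact Characterizations and Lower Bounds.** In Section 5, we prove the converse simulations. This direction is easier. It uses geometrically decreasing weights, as Scellier & Mishra (2023) did to prove universal approximation for resistive networks with amplifiers. We deduce that an explicit monotone rule needs exponential size under every fixed threshold, but only polynomial size under the mean threshold.

**4. Direction and Large Edges Can Be Eliminated.** All confidence intervals of a directed hypergraph are reproduced up to $\epsilon$, for all labelings at once, by an undirected hypergraph with edges of size at most three. The increase in size is polynomial.

These results concern expressive power. The constructions use auxiliary vertices and weights with polynomially many bits, and we make no claim about accuracy on particular datasets.

## 2. Preliminaries

A directed hypergraph $H=(V,E,w)$ has, for each $e\in E$, a nonempty tail $\mathsf T_e\subseteq V$, a nonempty head $\mathsf H_e\subseteq V$ and an integer weight $w_e\geq1$. Rational weights can be scaled to integers. The hypergraph is *undirected* if $\mathsf T_e=\mathsf H_e$ for all $e$. Let $W$ be the largest weight, and let $\operatorname{size}(H)$ be the description length, with weights in binary.

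The labeled set $L$ consists of vertices $1,\dots,l$ with labels $x\in\{\pm1\}^l$, and two *anchors* $\top,\bot$ with fixed labels $+1,-1$. The anchors may be isolated. Put $N:=V\setminus L$. Following Zhang et al. (2017), we minimize

$$\Phi(f):=\frac12\sum_{e\in E}w_e\big([\Delta_e(f)]^+\big)^2,\qquad \Delta_e(f):=\max_{u\in\mathsf T_e}f_u-\min_{v\in\mathsf H_e}f_v,$$

over all $f\in[-1,1]^V$ that agree with the labels. Here $[t]^+:=\max\{t,0\}$. Let $\mathsf{OPT}$ be the set of minimizers. The confidence interval $[m_u(x),M_u(x)]$ is the range of $f_u$ over $\mathsf{OPT}$, and $\bar f_u(x)$ is its midpoint.

**Exact Computation.** One minimizer $f^*$ can be found in polynomial time by convex quadratic programming (Kozlov et al., 1980). The numbers $[\Delta_e]^+$ are constant on $\mathsf{OPT}$ (Zhang et al., 2017, Lemma 3.2). Hence $\mathsf{OPT}$ is the polytope of feasible $f$ with $\Delta_e(f)\le[\Delta_e(f^*)]^+$ for all $e$. By linear programming, $m_u$ and $M_u$ are rationals of polynomial length, computable in polynomial time.

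**Circuits.** A *$(\min,\max,+)$-circuit* has gates $\min(X,Y)$, $\max(X,Y)$ and $\alpha_1X+\alpha_2Y+\alpha_0$, with rational constants and $\alpha_1,\alpha_2\ge0$. Its size is the number of gates plus the total bit length of the constants. A *monotone Boolean circuit* uses only $\min$, $\max$ and the constants $\pm1$. We write $\operatorname{clamp}(y;I)$ for the point of the interval $I$ nearest to $y$.

**Definition 2.1 (Expressing a Rule)** *Let $F:\{\pm1\}^l\to\{\pm1\}$. A real function $g$ expresses $F$ with gap $\gamma>0$ if $g(x)\ge g(y)+\gamma$ whenever $F(x)=+1$ and $F(y)=-1$. A circuit expresses $F$ if its output does, and a hypergraph expresses $F$ if $\bar f_u$ does for some $u\in N$.*

*A hypergraph computes $F$ with the mean threshold if, for some $u\in N$, we have $F(x)=+1$ exactly when $\bar f_u(x)\ge\frac1{|N|}\sum_{v\in N}\bar f_v(x)$.*

The first notion describes prediction with a fixed threshold. The second is Algorithm 1 of Zhang et al. (2017).

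**Theorem 2.1 (Expressive Power)** *Let $F$ be a sequence of Boolean functions, one for each number $l$ of labels.*

*(a) Polynomial-size hypergraphs express $F$ iff polynomial-size $(\min,\max,+)$-circuits express $F$.*

*(b) Polynomial-size hypergraphs express $F$ with gap $1/\operatorname{poly}(l)$ iff $F$ has polynomial-size monotone Boolean circuits.*

*(c) Polynomial-size hypergraphs compute $F$ with the mean threshold iff $F$ has polynomial-size Boolean circuits, with negations allowed.*

*In each case, undirected hypergraphs with edges of size at most three suffice.*

**The Network.** We expand hyperedges in the manner of Lawler (1973). Add to $V$ two nodes $e^+,e^-$ for each $e\in E$, and one node $o$ with fixed value $-1$. The nodes in $L\cup\{o\}$ are *terminals*. The others are *free* and form the set $U$. There are two kinds of arcs:

- a *resistor* $(e^+,e^-)$ for each $e\in E$;
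- *diodes* $(u,e^+)$ for $u\in\mathsf T_e$, $(e^-,v)$ for $v\in\mathsf H_e$, and $(o,v)$ for $v\in U$.

The underlying undirected graph is simple. Let $n=O(\operatorname{size}(H))$ be a power of two bounding the numbers of nodes and arcs. Vectors of node values always take the prescribed values on the terminals. The *drop* of a vector $z$ on $a=(u,v)$ is $\nabla_az:=z_u-z_v$.

A *characteristic* is a nondecreasing function $J_a:\mathbb R\to[0,\infty)$ that vanishes on $(-\infty,0)$ but not everywhere. Given one for each arc, define

$$\Psi_J(z):=\sum_a\int_0^{\nabla_az}J_a(t)\,dt,\qquad I_a(t):=[J_a(t-),J_a(t+)].$$

Truncating $z$ from below at $-1$, or from above at $1$, increases no term, so minimizers exist. The arcs from $o$ bound them from below. They are closed under coordinatewise minimum, since a convex function of a difference is submodular. Hence there is a *least minimizer* $z^J\le1$.

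A *flow* assigns a real number to each arc. The subgradient condition for optimality reads as follows.

> **(K)** A vector $z$ minimizes $\Psi_J(z)+\tau\sum_{v\in U}z_v$ iff there is a flow $\phi$ with $\phi_a\in I_a(\nabla_az)$ on every arc and net inflow $\tau$ at every free node.

The *base characteristics* are $J^*_a(t):=w_e\operatorname{clamp}(t;[0,2])$ on the resistor of $e$, and $J^*_a(t):=4W\cdot\mathbf 1[t\ge0]$ on diodes. Write $z^*$ for their least minimizer.

**Lemma 2.1 (Network Form)** *The vector $z^*$ has entries in $[-1,1]$, has nonpositive drop on every diode, and restricts to $m$ on $V$. It remains a minimizer if the diode height $4W$ is replaced by $3W$.*

**Proof:** Consider a minimizer for either height. Its entries are at least $-1$, since otherwise truncation strictly decreases the term of an arc from $o$. If $(u,e^+)$ had positive drop, raising $e^+$ would save at rate at least $3W$ and cost at rate at most $2W$. The same holds for lowering $e^-$ if $(e^-,v)$ had positive drop. So all diode drops are nonpositive. On such vectors the two objectives agree, and therefore they have the same minimizers.

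For such a vector $z$ with entries in $[-1,1]$, the objective is at least $\Phi(z_V)$. Equality holds when $z_{e^+}=\max_{\mathsf T_e}z$ and $z_{e^-}=\min_{\mathsf H_e}z$. Thus the minimizers with entries in $[-1,1]$ restrict exactly to $\mathsf{OPT}$, and the least one restricts to $m$. ■

**Gap Sets.** Suppose $\max_v(z_v-z'_v)>n\eta$. The vector $z-z'$ has at most $n$ entries and vanishes on terminals. So there is a nonempty $S\subseteq U$ such that every entry in $S$ exceeds every entry outside $S$ by more than $\eta$. We call $S$ an *$\eta$-gap set* for $z-z'$.

**Lemma 2.2 (Proximity)** *If $J_a(t-\eta)\le J'_a(t)\le J_a(t+\eta)$ for all $a$ and $t$, then $\|z^J-z^{J'}\|_\infty\le n\eta$.*

**Proof:** Write $z=z^J$ and $z'=z^{J'}$. The hypothesis is symmetric, so suppose that $z-z'$ has an $\eta$-gap set $S$. Let $s>0$ be small, and let $t,t'$ be the drops of $z,z'$ on an arc $a$.

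If $a$ leaves $S$, then $t-s\ge t'+\eta$, so $\int_{t-s}^tJ_a\ge\int_{t'}^{t'+s}J'_a$. If $a$ enters $S$, then $t'-s\ge t+\eta$, so $\int_t^{t+s}J_a\le\int_{t'-s}^{t'}J'_a$. Summing gives

$$\Psi_J(z-s\mathbf 1_S)+\Psi_{J'}(z'+s\mathbf 1_S)\le\Psi_J(z)+\Psi_{J'}(z').$$

Hence $z-s\mathbf 1_S$ minimizes $\Psi_J$, although $z$ is the least minimizer. ■

**Upper Endpoints.** Exchanging tails with heads, and $\top$ with $\bot$, gives a hypergraph whose lower endpoints $m'$ satisfy $M(x)=-m'(-x)$. Both kinds of circuits are closed under $g(x)\mapsto-g(-x)$: exchange $\min$ with $\max$ and negate the additive constants. It therefore suffices to compute $m$.

**Challenges Ahead.** Two difficulties arise when $z^*$ is computed by order-preserving steps.

- Nodes tied together by diodes may have to move together. Smoothing the diodes avoids this, but at a cost polynomial in $1/\epsilon$. Section 3 instead resolves ties by passing messages.
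- The weights can have exponential ratios, so a common gradient step size is too slow. Section 4 uses only the sign of the net inflow, and controls relative errors in the flow.

## 3. Confidence Intervals via Monotone Message Passing

**Theorem 3.1 (Computing without Subtraction)** *For every $H$ and $\epsilon\in(0,1)$, there is a $(\min,\max,+)$-circuit of size $\operatorname{poly}(\operatorname{size}(H),\log\frac1\epsilon)$ that computes all $m_u(x)$ and $M_u(x)$ to within $\epsilon$, for every $x\in\{\pm1\}^l$.*

Some error is unavoidable. Take edges directed from $i$ to $u$ of weight $2^{i-1}$, and an edge $\{u,\bot\}$ of weight 1. Then $m_u=\frac{k-1}{k+1}$, where $k=\sum_{i:x_i=1}2^{i-1}$. Every odd prime up to $2^l$ occurs as a denominator. The product of the denominators of a circuit's constants is a common denominator for its outputs, so an exact circuit has size $2^{\Omega(l)}$.

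### 3.1. Randomly Shifted Staircases

Put $Q:=32n^2$ and $B:=nQ$. Let $\delta\le1/Q$ be a negative power of two. For an *offset* $c$, with $c_a\in\{0,\dots,Q-1\}$ on each arc, define

$$J^c_a(t):=s_a\cdot\#\{j\in\{0,\dots,q_a-1\}:(c_a+jQ)\delta\le t\}.$$

Here $(s_a,q_a)=(w_eQ\delta,\,2/(Q\delta))$ on the resistor of $e$, and $(s_a,q_a)=(4W,1)$ on diodes. In this section, $I_a$ refers to $J^c_a$, and $z^c$ denotes the least minimizer.

We have $J^*_a(t-Q\delta)\le J^c_a(t)\le J^*_a(t+Q\delta)$. Hence Lemma 2.2 gives

$$\|z^c-z^*\|_\infty\le B\delta.\tag{1}$$

All entries of $z^c$ lie in $\delta\mathbb Z$. Otherwise, let $S$ be the set of nodes where this fails. No arc between $S$ and its complement has its drop at a jump. So the objective is locally affine, hence locally constant, in the direction $\mathbf 1_S$, and $z^c$ could be lowered.

The function $\Psi_{J^c}$ is convex and piecewise linear. By Hoffman's bound (Hoffman, 1952), it exceeds its minimum by at least a positive constant times the $\ell_1$-distance to its minimizers. Hence $z^c$ also minimizes $\Psi_{J^c}+\tau\sum_{v\in U}z_v$ for all small $\tau>0$. Fix one $\tau>0$ that works for the finitely many pairs $(c,x)$.

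A flow as in (K) for $z^c$ and this $\tau$ is called a *certificate*. We call $c$ *good* for $x$ if the certificate is unique. The next lemma adapts the isolation arguments of Mulmuley et al. (1987) and Gamarnik et al. (2012).

**Lemma 3.1 (Few Offsets Suffice)** *There is a list $\mathcal C_\delta$ of $l+1$ offsets that contains a good offset for every $x$.*

**Proof:** Fix $x$. The certificates form a bounded polytope. If there are two, follow the line through them until it leaves the polytope. At that point, some arc $a$ whose flow varies along the line carries an endpoint $y$ of $I_a(\nabla_az^c)$. Thus there are certificates $\phi,\phi'$ with $\phi_a=y\ne\phi'_a$. In this case call $c$ *$(a,y)$-bad*.

The number $y$ is a multiple of $s_a$. On a diode it has two possible values. On a resistor, (1) gives $|y-J^*_a(\nabla_az^*)|\le(2n+1)s_a$. So for each $a$, it lies in a set of at most $4n+3$ values that does not depend on $c$.

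Now let $c,c'$ differ only on $a$, with $c_a<c'_a$. Take any certificates $\phi,\phi'$ for them, and let $t,t'$ be the drops of $z^c,z^{c'}$. The flow $\phi-\phi'$ is conserved at free nodes, and $z^c-z^{c'}$ vanishes on terminals. Therefore

$$\sum_b(\phi_b-\phi'_b)(t_b-t'_b)=0.$$

The terms with $b\ne a$ are nonnegative, by monotonicity. If $\phi_a<\phi'_a$, it follows that $t_a\ge t'_a$. But then $t_a-c_a\delta>t'_a-c'_a\delta$, which forces $\phi_a\ge\phi'_a$. Hence $\phi_a\ge\phi'_a$ always.

With the other coordinates fixed, at most two values of $c_a$ are therefore $(a,y)$-bad: among three, the middle one would have $\phi_a=y$ in every certificate. So a uniformly random offset fails to be good with probability at most $2n(4n+3)/Q\le\frac12$. Draw $l+1$ independent offsets and take a union bound over the $2^l$ labelings. ■

### 3.2. Raising a Lower Bound

For adjacent nodes $u,v$, put $I_{uv}(t):=I_a(t)$ and $\phi_{uv}:=\phi_a$ if $a=(u,v)$. If $a=(v,u)$, put $I_{uv}(t):=-I_a(-t)$ and $\phi_{uv}:=-\phi_a$. A flow in (K) then satisfies $\phi_{uv}\in I_{uv}(z_u-z_v)$. Moreover,

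$$t<t'\ \Longrightarrow\ \max I_{uv}(t)\le\min I_{uv}(t').\tag{2}$$

The following operator improves a lower bound $h$ on $z^c$. Its message $\lambda_{uv}$ bounds the flow from $u$ into $v$ from below, on the assumption that $h_v$ is already correct.

> **Algorithm 1** Raising Operator $\mathsf R_c$
>
> 1. **Input:** a vector $h$ with entries in $\delta\mathbb Z$.
> 2. For each free $v$ and each neighbor $u$, set $\lambda^0_{uv}\leftarrow\min I_{uv}(h_u-h_v)$.
> 3. For $j=1,\dots,n$ and each such pair, set $\lambda^j_{uv}\leftarrow\lambda^0_{uv}$ if $u$ is a terminal. Otherwise set
> $$\lambda^j_{uv}\leftarrow\operatorname{clamp}\Big(\sum_{r\sim u,\ r\ne v}\lambda^{j-1}_{ru};\ I_{uv}(h_u-h_v)\Big).$$
> 4. Raise $h_v$ by $\delta$ at each free $v$ with $\sum_{u\sim v}\lambda^n_{uv}>0$, and **return** $h$.

**Lemma 3.2 (Safety and Progress)** *Suppose $h\le z^c$.*

*(a) We have $\mathsf R_ch\le z^c$.*

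*(b) If $c$ is good and $h\ne z^c$, then every node maximizing $z^c-h$ is raised.*

**Proof:** Write $z=z^c$.

(a) Take a flow $\phi$ for $z$ from (K) with zero net inflows. We show by induction on $j$ that $\lambda^j_{uv}\le\phi_{uv}$ whenever $h_v=z_v$.

If $h_u<z_u$, this follows from (2). If $h_u=z_u$, then $\phi_{uv}\in I_{uv}(h_u-h_v)$, so the claim is immediate when $j=0$ or $u$ is a terminal. In the remaining case, induction bounds the sum being clamped by $\sum_{r\ne v}\phi_{ru}=\phi_{uv}$, and the claim follows.

Thus no node with $h_v=z_v$ is raised. Every other node has $h_v\le z_v-\delta$.

(b) Let $\phi$ be the certificate, and let $S\subseteq U$ be the set of maximizers. Suppose that $v\in S$ and $\lambda^j_{uv}<\phi_{uv}$. Then $u\in S$, since otherwise $h_u-h_v>z_u-z_v$, contradicting (2). So $I_{uv}(h_u-h_v)=I_{uv}(z_u-z_v)$, and $\phi_{uv}$ is strictly above the lower endpoint of this interval. If $j\ge1$, then also

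$$\sum_{r\ne v}\lambda^{j-1}_{ru}<\phi_{uv}=\sum_{r\ne v}\phi_{ru}-\tau.$$

Hence $\lambda^{j-1}_{ru}<\phi_{ru}$ for some neighbor $r\ne v$ of $u$.

Now suppose $v_0\in S$ is not raised. Then $\sum_u\lambda^n_{uv_0}\le0<\tau=\sum_u\phi_{uv_0}$, so the preceding step applies with $j=n$. Repeating it gives a walk $v_0,\dots,v_{n+1}$ in $S$ that never immediately reverses an edge. Each $\phi_{v_{i+1}v_i}$ can be decreased within its interval. The walk contains a cycle, and slightly decreasing the flow around that cycle gives a second certificate. This contradicts goodness. ■

### 3.3. Removing Subtraction

The message $\lambda_{uv}$ can decrease when $h_v$ increases. We will store $Kh_v+\lambda_{uv}$ instead, for a large constant $K$. Working with this representation requires the functions

$$\sigma_{P,s,q}(y):=\sum_{j=0}^{q-1}\operatorname{clamp}(y-jP;[0,s]),$$

where $q$ may be exponentially large. We compute them by a monotone, two-variable version of the folding used for sawtooth functions (Telgarsky, 2016).

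**Lemma 3.3 (Folding)** *Let $q\geq1$ and $P/s\ge2$ be powers of two. The map $(X,Y)\mapsto Y+\sigma_{P,s,q}(X-Y)$ has a $(\min,\max,+)$-circuit with $O(\log(P/s)\log(2q))$ gates. Its affine gates only add multiples of $s$ of magnitude at most $qP$.*

**Proof:** First let $P=2s$, and put $G_q(X,Y):=\max_{0\le j<q}\min(X-js,Y+js)$. Checking each linear piece gives

$$Y+\sigma_{2s,s,q}(X-Y)=\max\{Y,\ G_q(X,Y+s)\}.$$

We have $G_1=\min$. With $d=(2q-1)s$, we claim that

$$G_{2q}(X,Y)=G_q\big(\min(X,Y+d),\ \max(Y,X-d)\big).$$

If $X-Y\le d$, the terms with $j\ge q$ are at most the term with $j=q-1$, and the identity holds. Otherwise, replace $(X,Y)$ by $(Y+d,X-d)$. This only reverses the order of the terms of $G_{2q}$, and it leads to the first case. So $O(\log(2q))$ gates suffice.

For $P\ge4s$, we have $\sigma_{P,s,q}=\sigma_{2s,s,q}\circ\sigma_{P,2s,q}$. Compute $X':=Y+\sigma_{P,2s,q}(X-Y)$ recursively, and apply the first case to $(X',Y)$. ■

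**Lemma 3.4 (Circuit for the Operator)** *On vectors with entries in $\delta\mathbb Z\cap[-8n,1]$, the operator $\mathsf R_c$ has a $(\min,\max,+)$-circuit of size $\operatorname{poly}(n,\log(W/\delta))$.*

**Proof:** Say that a wire *carries $\nu$ at $v$* if its value is $Kh_v+\nu$ for a constant *multiplier* $K\ge0$. Adding wires at the same node adds what they carry. We can increase a multiplier by adding a multiple of $h_v$. Every sum of messages in Algorithm 1 lies in $\delta\mathbb Z$ and has magnitude at most $4nW$.

**Clamping.** Suppose a wire carries such a value $\nu$ at $u$. The staircase $I_{uv}$ starts at a level $y_0\in[-4W,0]$. It has $q=q_a$ jumps of height $s=s_a$, at points $t_j=t_0+jQ\delta\in\delta\mathbb Z$, and $qs\le4W$.

Increase the multiplier to the least $K\ge12nW/\delta$ for which $P:=KQ\delta+s$ is $s$ times a power of two. Then, for $t\in\delta\mathbb Z$,

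$$\operatorname{clamp}(\nu;I_{uv}(t))=y_0+\sigma_{P,s,q}\big(K(t-t_0)+\nu-y_0\big).$$

Indeed, the $j$th summand is $\operatorname{clamp}(K(t-t_j)+\nu-y_0-js;[0,s])$. It equals $s$ if $t>t_j$, zero if $t<t_j$, and $\operatorname{clamp}(\nu-y_0-js;[0,s])$ if $t=t_j$.

Apply Lemma 3.3 with $X=(Kh_u+\nu)-Kt_0-y_0$ and $Y=Kh_v$, and add $y_0$. The result carries $\operatorname{clamp}(\nu;I_{uv}(h_u-h_v))$ at $v$. This implements Step 3. Taking the constant $\nu=-4W$ implements Step 2.

**Raising.** Let a wire carry $\nu=\sum_u\lambda^n_{uv}$ at $v$. Increase its multiplier to the least possible power of two $K\ge12nW/\delta$. The same summand-by-summand calculation gives

$$\sigma_{K\delta,\delta,16n/\delta}\big(K(h_v+8n)+\nu\big)-8n=h_v+\operatorname{clamp}(\nu;[0,\delta]).$$

Since $\nu\in\delta\mathbb Z$, this is the result of Step 4. Lemma 3.3 with $Y=0$ computes it.

The multipliers are integers. They start at $O(nW/\delta)$ and grow by a factor $O(n)$ per round, so they have $O(n\log n+\log(W/\delta))$ bits. The size bound follows. ■

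> **Algorithm 2** Lower Endpoints by Scaling
>
> 1. Set $g\leftarrow0$ on the free nodes and $\delta\leftarrow1/Q$.
> 2. For each $c\in\mathcal C_\delta$, start from $g-3B\delta$ on the free nodes, and apply $\mathsf R_c$ exactly $6B$ times to obtain $h^c$.
> 3. Set $g\leftarrow\max_{c\in\mathcal C_\delta}h^c$, coordinatewise.
> 4. If $B\delta\le\epsilon$, **return** $g$. Otherwise halve $\delta$ and go to Step 2.

**Proof of Theorem 3.1:** We claim that each phase starts with $g$ on the grid $\delta\mathbb Z$ and $\|g-z^*\|_\infty\le2B\delta$. This holds initially.

By (1), the starting vector $h$ in Step 2 satisfies $0\le z^c-h\le6B\delta$. By Lemma 3.2, every $h^c$ is at most $z^c$, with equality when $c$ is good. Lemma 3.1 and (1) then give $\|g-z^*\|_\infty\le B\delta$ after Step 3. This proves the claim, and Lemma 2.1 shows that the output approximates $m$.

All iterates lie between $-1-5B\delta\ge-8n$ and $1$, so Lemma 3.4 applies. There are $O(\log(n/\epsilon))$ phases, each with $6B(l+1)$ applications of an operator. ■

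## 4. Boolean Circuits via Smoothed Diodes

**Theorem 4.1 (Boolean Simulation)** *For every $H$ and $\epsilon\in(0,1)$, there is a monotone Boolean circuit of size $\operatorname{poly}(\operatorname{size}(H),\frac1\epsilon)$ with the following property. For each $u\in N$, there are two sets of gates whose average values are within $\epsilon$ of $m_u(x)$ and $M_u(x)$, respectively, for every $x$.*

We use the theorem of Beimel & Weinreb (2006): a linear threshold function of $k$ bits with nonnegative weights has a monotone Boolean circuit of size $\operatorname{poly}(k)$, whatever the magnitude of the weights.

**Smoothing.** Put $\eta:=\epsilon/(2n)$ and $\beta:=\ln(1+4W)/\eta$, and define

$$\tilde J_a(t):=\min\{J^*_a(t),\ e^{\beta[t]^+}-1\}.$$

This vanishes for $t\le0$ and equals $J^*_a(t)$ for $t\ge\eta$. By Lemma 2.2, $\|z^{\tilde J}-z^*\|_\infty\le n\eta$.

On $[0,\infty)$, the function $\ln(1+\tilde J_a(t))$ is concave, nondecreasing, and between $0$ and $\beta t$. It is therefore $\beta$-Lipschitz on $\mathbb R$. In this section, let $1/\delta:=\lceil20n\beta/\eta\rceil$ and $\xi:=e^{\beta\delta}-1\le\eta/(10n)$. Then

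$$|\tilde J_a(t\pm\delta)-\tilde J_a(t)|\le\xi\,(1+\tilde J_a(t)).\tag{3}$$

If a free node $v$ has value $s$ and its neighbors have values $h$, its net inflow is

$$D_v(s,h):=\sum_{a=(u,v)}\tilde J_a(h_u-s)-\sum_{a=(v,u)}\tilde J_a(s-h_u).$$

This is nonincreasing in $s$ and nondecreasing in $h$.

> **Algorithm 3** Lower Endpoints on a Grid
>
> 1. Set $h\leftarrow-1$ on the free nodes.
> 2. Repeat $2n/\delta$ times, simultaneously for all free $v$:
> $$h_v\leftarrow\max\big(\{h_v\}\cup\{s\in\delta\mathbb Z\cap[-1,1]:D_v(s,h)>0\}\big).$$
> 3. **Return** $h$.

**Lemma 4.1 (Accuracy)** *The output satisfies $\|h-z^*\|_\infty\le\epsilon$.*

**Proof:** The vector $g:=\max(z^{\tilde J},-1)$ minimizes $\Psi_{\tilde J}$, so $D_v(g_v,g)=0$ at free nodes. If $h\le g$ and $s\ge g_v$, then $D_v(s,h)\le0$. Hence $h\le g\le z^*+n\eta$ throughout.

For the lower bound, note that a round which changes $h$ increases its sum by at least $\delta$. The output is thus a fixed point, and $D_v(h_v+\delta,h)\le0$ at every free node. (This is automatic if $h_v=1$.) Put $t_a:=\nabla_ah\le2$ and $i_a:=\tilde J_a(t_a)$. By (3), the inflow and outflow of $i$ satisfy

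$$(1-\xi)\operatorname{in}_v(i)\le(1+\xi)\operatorname{out}_v(i)+\xi\deg v.$$

**Removing the Relative Error.** Let $\rho:=(1+\xi)/(1-\xi)$, so that $\rho^n\le e^{3n\xi}\le1+\eta$. Rank the nodes $1,2,\dots$ in order of nonincreasing $h$, and let $r(v)$ be the rank of $v$. For $a=(u,v)$, set $j_a:=\rho^{r(u)}i_a$. If $i_a>0$, then $r(u)<r(v)$. So at every free node,

$$\operatorname{in}_v(j)\le\rho^{r(v)-1}\operatorname{in}_v(i)\le\operatorname{out}_v(j)+\rho^n\xi\deg v.$$

Consequently, the net inflow of $j$ into any $S\subseteq U$ is at most $2n\rho^n\xi<\eta$.

**Comparing with the Optimum.** Suppose $\max(z^*-h)>2n\eta$, and let $S$ be a $2\eta$-gap set. Put $t^*_a:=\nabla_az^*$. By Lemma 2.1 and (K), there is a conserved flow $\phi$ for $z^*$ in the network with diode height $3W$.

- Let $a$ leave $S$, so that $t^*_a>t_a+2\eta$. If $t_a\le0$, then $j_a=0\le\phi_a$. Otherwise $t^*_a>0$, so $a$ is the resistor of some $e$. Then $j_a\le(1+\eta)w_et_a\le w_et^*_a=\phi_a$.
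- Let $a$ enter $S$, so that $t_a>t^*_a+2\eta$. If $t^*_a<0$, then $\phi_a=0\le j_a$. Otherwise $j_a\ge i_a=J^*_a(t_a)\ge\phi_a+\eta$. The last inequality uses $w_e\ge1$ on a resistor, and $\phi_a\le3W$ on a diode.

Some entering arc has $t^*_a\ge0$, since otherwise $z^*$ could be lowered on $S$ without increasing any term of the objective. So the net inflow of $j$ into $S$ is at least $\eta$, a contradiction. ■

**Proof of Theorem 4.1:** Represent $h_v$ by the $\pm1$-valued bits $[h_v\ge s]$ for $s=-1+\delta,\dots,1$. Their average is $h_v$. A round replaces each bit by its OR with $[D_v(s,h)>0]$.

The quantity $D_v(s,h)$ is a sum of nondecreasing functions of single coordinates. Hence it is a constant plus a nonnegative combination of the current bits, and the theorem of Beimel and Weinreb applies. Since $1/\delta=O(n^3\log(2W)/\epsilon^2)$, the whole circuit has the required size. ■

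## 5. Expressive Power of Hypergraphs

### 5.1. Undirected Hypergraph: Simulating Circuits

Call a $(\min,\max,+)$-circuit *averaging* if every affine gate has $\alpha_1+\alpha_2+|\alpha_0|\le1$. Monotone Boolean circuits are averaging, and so is the computation of a mean by running averages.

**Lemma 5.1 (Circuits as Hypergraphs)** *For an averaging circuit of size $s$ and $\epsilon\in(0,1)$, there is an undirected hypergraph of size $\operatorname{poly}(l,s,\log\frac1\epsilon)$, with edges of size at most three, whose unlabeled vertices are the gates. For every $x$ and every optimal solution, each such vertex is within $\epsilon$ of the value of its gate.*

*At a further polynomial cost, one can add for each of a list of pairs of gates a vertex whose confidence interval has endpoints within $\epsilon$ of the smaller and the larger value of the pair.*

**Proof:** Let there be $k$ gates, and put $\kappa:=1/\lceil3k/\epsilon\rceil$. For a gate $g$ with inputs $X,Y$, use the following gadget, omitting edges of weight zero.

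| Gate | Edges | Respective weights |
|---|---|---|
| affine | $\{g,X\},\{g,Y\},\{g,\top\},\{g,\bot\}$ | $\alpha_1,\ \alpha_2,\ \frac{1-\alpha_1-\alpha_2+\alpha_0}{2},\ \frac{1-\alpha_1-\alpha_2-\alpha_0}{2}$ |
| max | $\{g,X,\top\},\{g,Y,\top\},\{g,\bot\}$ | $1,\ 1,\ \kappa$ |
| min | $\{g,X,\bot\},\{g,Y,\bot\},\{g,\top\}$ | $1,\ 1,\ \kappa$ |

Fix $f_X,f_Y\in[-1,1]$. The penalty of each gadget is $\kappa$-strongly convex in $y=f_g$. For an affine gate, its minimizer is exactly $\alpha_1f_X+\alpha_2f_Y+\alpha_0$. For a max gate, the penalty is

$$\tfrac12(1-\min(y,f_X))^2+\tfrac12(1-\min(y,f_Y))^2+\tfrac\kappa2(1+y)^2.$$

This increases for $y>\max(f_X,f_Y)$ and decreases for $y<\max(f_X,f_Y)-2\kappa$. So its minimizer is within $2\kappa$ of the maximum. The min gate is symmetric.

Order the gates topologically, and multiply the weights of the $i$th gadget by $\omega^i$, where $\omega:=\kappa^2/24$. Before scaling, each gadget's penalty is 6-Lipschitz in every coordinate. Also, a gate occurs in no earlier gadget. So in an optimal solution, $f_g$ minimizes its own unscaled penalty plus a $12\omega$-Lipschitz function.

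By strong convexity, this moves the minimizer by at most $24\omega/\kappa=\kappa$. Each gate therefore introduces error at most $3\kappa$. All gate operations are 1-Lipschitz in $\ell_\infty$, so the total error is at most $3k\kappa\le\epsilon$. Clearing denominators gives weights of polynomial length.

For a pair of gates $X,Y$, add a vertex $u$ and the single edge $\{u,X,Y\}$, as a further gadget of unscaled weight 1 after all the gates. The estimates above still hold. In an optimal solution, $f_u$ must lie between $f_X$ and $f_Y$, and it can be moved anywhere between them. ■

### 5.2. Comparing Thresholds

**Proof of Theorem 2.1:** (a) Suppose a hypergraph expresses $F$. The values $\bar f_u(x)$ are rationals of polynomial length, so it does so with a gap $\gamma\ge2^{-\operatorname{poly}(\operatorname{size}(H))}$. Apply Theorem 3.1 with $\epsilon=\gamma/3$, and average the two outputs for $u$.

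Conversely, suppose a circuit with $k$ gates expresses $F$. It has gap at least $1/D$, where $D$ is the product of the denominators of its constants. Let $\Lambda\ge1$ be the least integer bounding all the sums $\alpha_1+\alpha_2+|\alpha_0|$. Scale the value of the $i$th gate, in topological order, by $\Lambda^{-i}$. Insert scaling gates before each minimum and maximum to bring its inputs to that scale. The resulting circuit is averaging and has gap at least $\Lambda^{-k}/D$. Apply Lemma 5.1 with one third of this gap.

(b) Apply Theorem 4.1 with $\epsilon=\gamma/3$. Then $F$ is a threshold function, with nonnegative weights, of the gates that represent $m_u$ and $M_u$. So it has polynomial-size monotone Boolean circuits. The converse is Lemma 5.1.

(c) The mean-threshold prediction is computable in polynomial time from $H$ and $x$. It therefore has polynomial-size circuits.

Conversely, suppose $F$ has polynomial-size circuits. For $0\le j\le l$, let $F^{(j)}(x)$ be $-1$, $F(x)$ or $+1$, according as $x$ has fewer than, exactly, or more than $j$ positive entries. By the theorem of Berkowitz (1982), these *slices* have polynomial-size monotone Boolean circuits. Put $d:=1/(l+1)$ and

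$$A(x):=d\sum_{j=0}^lF^{(j)}(x),\qquad A_0(x):=d\sum_{i=1}^lx_i.$$

Counting the positive and negative terms gives $A=A_0+dF$.

Take an averaging circuit with $k$ gates that computes both functions, and append $8k/d$ gates that copy $A_0$. The mean of all the gates is then within $d/4$ of $A_0$. Apply Lemma 5.1 with $\epsilon=d/4$. The mean threshold is within $d/2$ of $A_0$, and the midpoint at the vertex for $A$ is within $d/4$ of $A_0+dF$. That vertex receives the label $F(x)$. ■

The characterizations transfer circuit lower bounds to hypergraphs. In the next statement, the labels encode the edges of a graph on $r$ vertices.

**Corollary 5.1 (Lower Bounds)** *(a) There is a monotone polynomial-time rule $F$ such that every directed hypergraph expressing $F$, with any positive gap, has size $2^{\Omega((r/\log r)^{1/3})}$. Polynomial-size hypergraphs compute the same rule with the mean threshold.*

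*(b) If $H$ expresses bipartite perfect matching with gap $\gamma$, then $\operatorname{size}(H)/\gamma\ge2^{r^{1/3-o(1)}}$.*

**Proof:** Put $k=\lfloor\frac18(r/\log r)^{2/3}\rfloor$. Tardos (1988) gives a monotone polynomial-time function $F$ that accepts all graphs with a $k$-clique and rejects all $(k-1)$-colorable graphs. Pudlák (1997) shows that any circuit separating these graphs, whose gates are arbitrary nondecreasing real functions of at most two arguments, has $2^{\Omega((r/\log r)^{1/3})}$ gates.

The proof of Theorem 2.1(a), followed by one threshold gate, turns $H$ into such a circuit of size $\operatorname{poly}(\operatorname{size}(H))$. This gives the lower bound in (a), and Theorem 2.1(c) gives the upper bound.

Part (b) follows in the same way from Theorem 4.1, since monotone Boolean circuits for bipartite perfect matching have size at least $2^{r^{1/3-o(1)}}$ (Cavalar et al., 2025). ■

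### 5.3. Directed Hypergraph: No More Expressive

By Theorem 2.1, direction does not enlarge the class of rules available at polynomial size. It can also be removed while approximately preserving the intervals themselves.

**Corollary 5.2 (Eliminating Direction)** *For every directed hypergraph $H$ and $\epsilon\in(0,1)$, there is an undirected hypergraph $H'$ of size $\operatorname{poly}(\operatorname{size}(H),\frac1\epsilon)$, with edges of size at most three. It has the same labeled vertices, contains $N$, and its confidence intervals satisfy*

$$|m'_u(x)-m_u(x)|\le\epsilon,\qquad|M'_u(x)-M_u(x)|\le\epsilon$$

*for all $u\in N$ and all $x\in\{\pm1\}^l$.*

**Proof:** Apply Theorem 4.1 with accuracy $\epsilon/2$, and append gates that compute the two averages for each $u$. Then apply both parts of Lemma 5.1 with accuracy $\epsilon/2$. ■

The bound three is best possible. With undirected edges of size two, the midpoints are affine in $x$, and the example in Section 1 cannot be reproduced.

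## References

Agarwal, S., Branson, K., and Belongie, S. Higher order learning with graphs. In *ICML*, 2006.

Beimel, A. and Weinreb, E. Monotone circuits for monotone weighted threshold functions. *Information Processing Letters*, 97(1), 2006.

Berkowitz, S. J. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto, 1982.

Cavalar, B., Göös, M., Riazanov, A., Sofronova, A., and Sokolov, D. Monotone circuit complexity of matching. arXiv:2507.16105, 2025.

Gamarnik, D., Shah, D., and Wei, Y. Belief propagation for min-cost network flow: Convergence and correctness. *Operations Research*, 60(2), 2012.

Hein, M., Setzer, S., Jost, L., and Rangapuram, S. S. The total variation on hypergraphs: Learning on hypergraphs revisited. In *NIPS*, 2013.

Hertrich, C. and Sering, L. ReLU neural networks of polynomial size for exact maximum flow computation. arXiv:2102.06635, 2021.

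Hochbaum, D. S. and Shanthikumar, J. G. Convex separable optimization is not much harder than linear optimization. *Journal of the ACM*, 37(4), 1990.

Hoffman, A. J. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49(4), 1952.

Kozlov, M. K., Tarasov, S. P., and Khachiyan, L. G. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics*, 20(5), 1980.

Lawler, E. L. Cutsets and partitions of hypergraphs. *Networks*, 3(3), 1973.

Mikulincer, D. and Reichman, D. Size and depth of monotone neural networks: Interpolation and approximation. arXiv:2207.05275, 2022.

Mulmuley, K., Vazirani, U. V., and Vazirani, V. V. Matching is as easy as matrix inversion. *Combinatorica*, 7(1), 1987.

Pudlák, P. Lower bounds for resolution and cutting plane proofs and monotone computations. *Journal of Symbolic Logic*, 62(3), 1997.

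Scellier, B. and Mishra, S. A universal approximation theorem for nonlinear resistive networks. arXiv:2312.15063, 2023.

Tardos, É. The gap between monotone and non-monotone circuit complexity is exponential. *Combinatorica*, 8(1), 1988.

Telgarsky, M. Benefits of depth in neural networks. In *COLT*, 2016.

Yoshida, Y. Solving hypergraph Laplacian systems in almost-linear time. arXiv:2604.27651, 2026.

Zhang, C., Hu, S., Tang, Z. G., and Chan, T-H. H. Re-revisiting learning on hypergraphs: Confidence interval and subgradient method. In *ICML*, 2017.

Zhu, X., Ghahramani, Z., and Lafferty, J. D. Semi-supervised learning using Gaussian fields and harmonic functions. In *ICML*, 2003.
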